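\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pf}{P_{\rm fail}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Super-Resolution of Mutually Interfering Signals\\ at Linear Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several trains of point sources, each blurred by its own low-pass point spread function, are observed only through their sum. Li and Chi proved that atomic norm minimization separates and localizes $K$ sources in two channels once the bandwidth $M$ is of order $K\log K\log M$. They assume that the sources within a channel are separated, that the amplitudes have random signs, and that the point spread functions have random phases. We prove that $M\ge CK$ suffices under the same assumptions, for every separated configuration and any fixed number of channels. The failure probability is at most $e^{-cM/K}$. For $K\ge M^{19/20}$ it is at most $M^{-cM/K}$, and a two-channel example shows that this is sharp up to the constant $c$.
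\end{abstract}

\section{Introduction}
A sensor often receives the responses of several channels at once. Depth layers in single-molecule microscopy, neurons near an electrode, and users of a shared wireless link all contribute to one recording, each with a waveform of its own. One would like to locate the events behind the recording and assign each to its channel.

The model for such a recording is
\begin{equation}\label{model}
y(t)=\sum_{i=1}^I\sum_{k=1}^{K_i}a_{ik}\,g_i(t-\tau_{ik}).
\end{equation}
Channel $i$ has $K_i\ge1$ sources, with locations $\tau_{ik}\in[0,1)$ and nonzero complex amplitudes $a_{ik}$. Its point spread function $g_i$ is known and has cut-off frequency $2M$. We ask how large $M$ must be, relative to $K=\sum_iK_i$, for a convex program to invert \eqref{model} exactly.

\subsection{Related Work and Contributions}
For one channel, Cand\`es and Fernandez-Granda \cite{CFG14} proved exact recovery whenever the sources are $1/M$ apart, so $K$ may be proportional to $M$. Li and Chi \cite{LC15} introduced convex demixing for $I=2$, building on \cite{CFG14,TBSR}. For random signs and random-phase point spread functions, they obtained success probability $1-\eta$ when
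\begin{equation}\label{old}
M\ge C\max\Big\{\log^2\frac{MK}{\eta},\ K\log\frac K\eta\,\log\frac{MK}{\eta}\Big\}.
\end{equation}
The journal version \cite{LC19} retains \eqref{old} and adds guarantees for arbitrary signs and for noise, at a bandwidth quadratic in $K$. Other mixture models are studied in \cite{FTWZ,CT}.

Logarithmic factors also persist in neighboring problems. The golfing scheme handles arbitrary signs, on a grid \cite{CP} and off it \cite{PKP}, with logarithmic oversampling. Restricted isometry bounds for Fourier sampling \cite{RV,BIK} carry logarithms too. Recently Chen et al.\ \cite{Chen} reached linear sparsity for basis pursuit with subsampled bounded unitary matrices. Their signals lie on a grid and have a uniformly random support, and they note that a Dirac comb rules out the same guarantee for prescribed supports.

We remove all logarithms of $K$ and $M$ from \eqref{old}, with no change to the algorithm and no added hypothesis. The locations are prescribed and may form a comb. Interference between channels therefore costs only a constant factor in the number of resolvable sources.

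The proof in \cite{LC15} needs a random interpolation matrix to be well conditioned. At linear bandwidth this can be false (Remark~\ref{rem:cond}). We show that the matrix nevertheless has bounded inverse moments of order up to $cM/K$. We use them to bound the covering numbers of the set of competing solutions, and then chain over the signs. The sources of the tools are indicated where they are used.

\subsection{Organization}
Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves the recovery guarantee, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. We write $j=\sqrt{-1}$, $(\cdot)^*$ for the conjugate transpose, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or spectral norm. Positive constants $C,c$ depend only on $I$ and may change between occurrences. Numbered constants are fixed.

\section{Super-resolution at Linear Bandwidth}\label{sec:main}
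Let $\Omega=\{-2M,\dots,2M\}$, $N=4M+1$ and $\bc(\tau)=(e^{-j2\pi n\tau})_{n\in\Omega}$. In the frequency domain, \eqref{model} reads
\[
y=\sum_{i=1}^Ig_i\odot x_i^\star,\qquad x_i^\star=\sum_{k=1}^{K_i}a_{ik}\bc(\tau_{ik}),\qquad g_i=(g_{in})_{n\in\Omega}.
\]
The atomic norm $\|x\|_\cA$ is the least value of $\sum_l|a_l|$ over finite decompositions $x=\sum_la_l\bc(\tau_l)$. The minimum is attained, by Carath\'eodory's theorem. Convex demixing is the program
\begin{equation}\label{prog}
\min_{x_1,\dots,x_I}\ \sum_{i=1}^I\|x_i\|_\cA\quad\text{s.t.}\quad y=\sum_{i=1}^Ig_i\odot x_i .
\end{equation}
For $I=2$, dividing by $g_1$ turns the right side of the constraint into $x_1+g\odot x_2$ with $g_n=g_{2n}/g_{1n}$, which is the form used in \cite{LC15}.

The location sets $\Upsilon_i=\{\tau_{i1},\dots,\tau_{iK_i}\}$ are deterministic. Let $\Delta$ be the least wrap-around distance between two sources of the same channel, and let $\sigma_{ik}=a_{ik}/|a_{ik}|$. Denote by $\Pf$ the probability that $(x_i^\star)_{i\le I}$ is not the unique solution of \eqref{prog}.

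\begin{theorem}\label{thm:main}
For each $I\ge2$ there are constants $C,c>0$ with the following property. Suppose that the $g_{in}$ are independent and uniform on the complex unit circle, that the signs $\sigma_{ik}$ have mean zero and are independent of each other and of the $g_{in}$, and that $\Delta\ge1/M$. If
\[
M\ge CK,
\]
then $\Pf\le e^{-cM/K}$. If in addition $K\ge M^{19/20}$, then $\Pf\le M^{-cM/K}$.
\end{theorem}

After enlarging $C$, the condition $M\ge CK$ alone gives exact recovery with probability at least $1-1/M$. Indeed, either the second bound applies, or the first is at most $\exp(-cM^{1/20})$. For an arbitrary $\eta\in(0,1)$, the condition $M\ge CK\log(e/\eta)$ gives $\Pf\le\eta$, so Theorem~\ref{thm:main} contains \eqref{old}.

The linear order cannot be lowered, since $N$ samples do not determine more than $N$ amplitudes. The next result shows that the second probability bound is also sharp, and that the continuity of the phase distribution matters.

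\begin{theorem}\label{thm:lower}
Let $I=2$, $M\ge64$, $K_1=K_2\le M$ and $\Upsilon_1=\Upsilon_2=\{k/K_1:0\le k<K_1\}$.
\begin{enumerate}
\item[(a)] If the $g_{in}$ are as in Theorem~\ref{thm:main}, then $\Pf\ge M^{-CM/K}$ for every fixed choice of nonzero amplitudes, and hence also for random signs.
\item[(b)] Let the $g_{in}$ instead be independent and uniform on $\{\pm1\}$, and let the signs be independent of them and i.i.d.\ uniform on the circle. If $N\le\frac12K_1\log_2K_1$, then $\Pf\ge1-e^{-\sqrt{K_1}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite{LC15}, sources in different channels may coincide, and the magnitudes $|a_{ik}|$ are arbitrary. The i.i.d.\ symmetric signs assumed there are a special case of ours.
\end{remark}

\begin{remark}
According to \cite[Remark 2]{LC15}, the bound \eqref{old} also holds for binary $g_n$. By Theorem~\ref{thm:lower}(b), no argument that covers this case can reach linear bandwidth.
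\end{remark}

\section{Proof of Main Result}\label{sec:proof}
We first reduce exact recovery to a bound on a linear form in the signs, over a set $\cT$ that does not depend on the signs. We then study the interpolation matrix, cover $\cT$, and verify the bound. Throughout, $M/K$, and hence $M$, exceeds a sufficiently large constant.

\subsection{Optimality Conditions using Dual Polynomials}
The squared Fej\'er kernel is
\[
\cK(\tau)=\left[\frac{\sin((M+1)\pi\tau)}{(M+1)\sin\pi\tau}\right]^4=\sum_{n\in\Omega}\omega_ne^{j2\pi n\tau},\qquad 0<\omega_n\le\frac1{M+1}.
\]
Put $\kappa^2=|\cK''(0)|=\frac43\pi^2M(M+2)$ and $\psi(\tau)=\sqrt\omega\odot\bc(\tau)$, so that $\psi(\tau)^*\psi(\tau')=\cK(\tau-\tau')$. Let $\Psi_i$ be the $N\times2K_i$ matrix whose columns are the $\psi(\tau_{ik})$ followed by the $\psi'(\tau_{ik})/\kappa$. Let $V_i$ be its range and $\Gamma_i=\Psi_i^*\Psi_i$.

We need two facts about a single channel. They are established in the proofs of \cite[Lemmas 2.2--2.4]{CFG14}, with $f_c=2M$. For \eqref{Q}, see also \cite[Lemma 2.4]{CFG13}.

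\begin{lemma}[Cand\`es and Fernandez-Granda]\label{lem:cfg}
Let $M\ge64$ and $\Delta\ge1/M$. Every row of $\Gamma_i-\Id$ has $\ell_1$ norm at most $1/2$. For any vector $\sigma_i$ of unimodular signs, put $p_i=\Psi_i\Gamma_i^{-1}\binom{\sigma_i}{0}$. Then $Q_i(\tau)=\psi(\tau)^*p_i$, which is the kernel interpolant with $Q_i(\tau_{ik})=\sigma_{ik}$ and $Q_i'(\tau_{ik})=0$, satisfies
\begin{equation}\label{Q}
|Q_i(\tau)|\le1-c_0\rho_i(\tau),\qquad\rho_i(\tau):=\min\{1,M^2\dist(\tau,\Upsilon_i)^2\},
\end{equation}
where $c_0>0$ is a numerical constant.
\end{lemma}

The columns of $F_i=\Psi_i\Gamma_i^{-1/2}$ form an orthonormal basis of $V_i$. The entries of $\Psi_i$ are at most $CN^{-1/2}$ in modulus and $\|\Gamma_i^{-1}\|\le2$, so each row of $F_i$ has squared norm at most $CK/N$.

Let $P_i^\perp$ be the orthogonal projection onto $V_i^\perp$, and define the polytopes
\[
B_i=\operatorname{conv}\Big\{224\,\zeta P_i^\perp\psi\big(\tfrac l{4N}\big):\ \zeta\in\{\pm1,\pm j\},\ 0\le l<4N\Big\},\qquad B=B_1\times\dots\times B_I.
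\]

\begin{lemma}\label{lem:B}
Every $z\in B_i$ satisfies $\|z\|_\infty\le CN^{-1/2}$. Moreover, $\zeta P_i^\perp\psi(\tau)\in\rho_i(\tau)B_i$ for all $\tau$ and all $|\zeta|\le1$.
\end{lemma}
\begin{proof}
The formula for $\cK$ gives $|\cK(t)|+|\cK'(t)|/\kappa\le C(1+M|t|)^{-3}$ for $|t|\le1/2$. By separation, $\|\Psi_i^*\psi(\tau)\|_1\le C$. By Lemma~\ref{lem:cfg}, the Hermitian matrix $\Gamma_i^{-1}$ has norm at most $2$ on $\ell_1$. Hence the entries of $P_i^\perp\psi(\tau)=\psi(\tau)-\Psi_i\Gamma_i^{-1}\Psi_i^*\psi(\tau)$ are at most $CN^{-1/2}$ in modulus.

For the second claim we compare support functions. Let $x\in V_i^\perp$ and $f(\tau)=x^*\psi(\tau)$. This trigonometric polynomial has degree at most $2M$ and double zeros on $\Upsilon_i$. Bernstein's inequality gives $\|f'\|_\infty\le4\pi M\|f\|_\infty$ and $\|f''\|_\infty\le(4\pi M)^2\|f\|_\infty$. Therefore
\[
|f(\tau)|\le8\pi^2\rho_i(\tau)\|f\|_\infty\le16\pi^2\rho_i(\tau)\max_l\big|f\big(\tfrac l{4N}\big)\big|\le\rho_i(\tau)\max_{z\in B_i}\re x^*z,
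\]
where the last step uses $16\sqrt2\pi^2<224$.
\end{proof}

Every tuple $h=(h_1,\dots,h_I)$ of vectors in $\C^\Omega$ decomposes uniquely as
\[
h_i=F_ib_i+z_i,\qquad z_i\in V_i^\perp .
\]
We always write $b=(b_i)\in\C^d$, where $d=2K$, and $z=(z_i)$ for the two parts of $h$, and $b',z'$ for those of $h'$. Note that $\|h\|^2=\|b\|^2+\|z\|^2$. A subscript $S\subseteq\Omega$ denotes restriction to the frequencies in $S$. Define
\[
\cG h=\sum_ig_i\odot h_i,\qquad Ab=\sum_ig_i\odot F_ib_i,\qquad H_S=A_S^*A_S,\qquad H=H_\Omega,
\]
\[
\cT_S=\{h:\ z\in B,\ (\cG h)_S=0\},\qquad\cT=\cT_\Omega,\qquad\Lambda(h)=\sum_ip_i^*h_i .
\]
We call $H$ the interpolation matrix.

\begin{prop}\label{prop:opt}
If $H$ is invertible and $\sup_{h\in\cT}|\Lambda(h)|<c_0$, then $(x_i^\star)$ is the unique solution of \eqref{prog}.
\end{prop}
\begin{proof}
Let $(x_i)$ be a solution, with decompositions $x_i=\sum_la'_{il}\bc(\tau'_{il})$ attaining the atomic norms. Put
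\[
h_i=\sqrt\omega\odot(x_i-x_i^\star),\qquad R=\sum_{i,l}|a'_{il}|\rho_i(\tau'_{il}).
\]
Then $\cG h=0$, and $z\in RB$ by Lemma~\ref{lem:B}. By \eqref{Q} and optimality,
\[
\re\Lambda(h)=\re\sum_{i,l}a'_{il}\overline{Q_i(\tau'_{il})}-\sum_{i,k}|a_{ik}|\le\sum_i\|x_i\|_\cA-c_0R-\sum_{i,k}|a_{ik}|\le-c_0R.
\]
If $R>0$, then $h/R\in\cT$ contradicts the hypothesis. Thus $R=0$, so $z=0$ and $Ab=0$. Invertibility of $H$ gives $h=0$. Since all $\omega_n$ are positive, $x_i=x_i^\star$.
\end{proof}

Let $\sigma\in\C^K$ collect the signs. Since $p_i^*h_i=\binom{\sigma_i}{0}^*\Gamma_i^{-1/2}b_i$, we have $\Lambda(h)=\sigma^*Lb$ for a deterministic matrix $L$ with $\|L\|\le\sqrt2$. For fixed $b$, the Cauchy--Schwarz and Hoeffding inequalities give
\begin{equation}\label{hoeff}
|\sigma^*Lb|\le\sqrt{2K}\,\|b\|,\qquad\PP\{|\sigma^*Lb|>s\|b\|\}\le4e^{-s^2/8}\quad(s>0).
\end{equation}

\subsection{Invertibility of the Interpolation Matrix}
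The continuity of the phases enters through the following estimate.

\begin{lemma}\label{lem:sb}
Let $y_1,\dots,y_I$ be vectors in a complex Euclidean space, and let $u_1,\dots,u_I$ be independent and uniform on the unit circle. For $0<t<1$,
\[
\PP\Big\{\Big\|\sum_iu_iy_i\Big\|<t\max_i\|y_i\|\Big\}\le t.
\]
\end{lemma}
\begin{proof}
We may assume that $y_1\neq0$ is the longest vector. Fix $u_2,\dots,u_I$. Taking the inner product with $y_1$ shows that the event confines $u_1$ to a disc of radius $t$. Such a disc meets the circle in an arc of length at most $2\arcsin t\le\pi t$.
\end{proof}

The next proposition is the main estimate of the paper. Its hypothesis on $\delta$ does not involve the dimension.

\begin{prop}\label{prop:mom}
Let $f_{in}\in\C^d$, for $i\le I$ and $n$ in a finite set $S$, be deterministic vectors. Suppose that for each $n$ the vectors $f_{1n},\dots,f_{In}$ are orthogonal and $\sum_i\|f_{in}\|^2\le\delta$, and that
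\begin{equation}\label{frame}
\tfrac14\Id\preceq\sum_{n\in S}\sum_if_{in}f_{in}^*\preceq\Id .
\end{equation}
Put $v_n=\sum_i\bar g_{in}f_{in}$. There are constants $c_1,C_1$ such that, for every even $q$ with $4\le q\le c_1/\delta$,
\[
\E\Tr\Big(\sum_{n\in S}v_nv_n^*\Big)^{-q}\le d\,C_1^q .
\]
\end{prop}

For i.i.d.\ vectors that satisfy a small-ball condition in every direction, inverse moments were bounded by Mourtada \cite{Mou}. Here each $v_n$ is confined to its own $I$-dimensional subspace. We reweight the vectors to lower their leverage, an idea used deterministically in \cite{CLMMPS}. Our weights are random, and their law permits a decoupling step in the spirit of Aizenman and Molchanov \cite{AM}.

\begin{proof}
Fix $\varepsilon>0$. For $w\in(0,1]^S$ let $Z=(\varepsilon\Id+\sum_nw_nv_nv_n^*)^{-1}$. Given the phases, draw $w$ with density proportional to
\begin{equation}\label{gibbs}
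(\det Z)^q\prod_{n\in S}w_n^{-3/4}.
\end{equation}
Let $X=\E\Tr Z^q\le d\varepsilon^{-q}$. Since $w_n\le1$, we have $\Tr(\varepsilon\Id+\sum_nv_nv_n^*)^{-q}\le\Tr Z^q$. By monotone convergence it suffices to prove $X\le dC_1^q$.

In Steps 1--4 fix $n$ and write $v=v_n$. Let $Y$ be the matrix $Z$ with $w_n$ replaced by $0$, and put
\[
m_l=v^*Y^lv,\qquad\bar m_l=\sum_if_{in}^*Y^lf_{in},\qquad\theta=\frac1{1+qm_1}.
\]
We may assume $m_0=\sum_i\|f_{in}\|^2>0$. Let $\E_n$ denote expectation over $w_n$, given all phases and all other weights. We repeatedly use that $l\mapsto x^*W^lx$ is log-convex when $W\succ0$.

\emph{Step 1: the law of one weight.} Since $\det Z=\det Y/(1+w_nm_1)$, the conditional density of $w_n$ at $t\in(0,1]$ is
\[
\frac{t^{-3/4}(1+tm_1)^{-q}}{\varphi(m_1)},\qquad\varphi(m_1)=\int_0^1t^{-3/4}(1+tm_1)^{-q}\,dt .
\]
For $t\le\theta$ we have $1\le(1+tm_1)^q\le e$. For every $t\le1$ we have $(1+tm_1)^q\ge(1+qtm_1/3)^3\ge(t/(3\theta))^3$. Integrating these bounds gives
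\begin{equation}\label{weight}
c\,\theta^{1/4}\le\varphi(m_1)\le C\theta^{1/4},\qquad\E_nw_n^2\le C\theta^2,\qquad\E_n\mathbf 1\{\theta/2\le w_n\le\theta\}\ge c.
\end{equation}

\emph{Step 2: a lower bound.} Let $Z_t=(Y^{-1}+tvv^*)^{-1}$ and $s_l(t)=v^*Z_t^lv$. Differentiation gives $s_l'=-\sum_{k=1}^ls_ks_{l+1-k}$. By log-convexity, $-ls_1s_l\le s_l'\le0$. As $s_1(t)=m_1/(1+tm_1)$, integration yields
\begin{equation}\label{compare}
(1+w_nm_1)^{-l}m_l\le v^*Z^lv\le m_l .
\end{equation}
With \eqref{weight}, this implies
\begin{equation}\label{low}
\E_n\big[w_nv^*Z^{q+1}v\big]\ge c\,\theta m_{q+1}.
\end{equation}

\emph{Step 3: an upper bound.} Let $f$ be one of $f_{1n},\dots,f_{In}$, and put $\mu_l=f^*Y^lf$ and $r=q/2$. The identity $Z-Y=-w_nZvv^*Y$ gives
\[
Z^rf=Y^rf-w_n\sum_{k=1}^rZ^kv\,\big(v^*Y^{r+1-k}f\big).
\]
Set $l=q+1-2k\in[1,q-1]$. By \eqref{compare} and Cauchy--Schwarz, the $k$th summand has squared norm at most $m_{2k}m_1\mu_l$. Since $2k=\frac lq\cdot1+(1-\frac lq)(q+1)$, log-convexity gives
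\[
m_{2k}\mu_l\le(m_1\mu_q)^{l/q}(m_{q+1}\mu_0)^{1-l/q}\le m_1\mu_q+\delta m_{q+1}.
\]
Hence $f^*Z^qf\le2\mu_q+2w_n^2r^2m_1(m_1\mu_q+\delta m_{q+1})$. Using \eqref{weight} and $q\theta m_1\le1$, and summing over the choices of $f$, we obtain
\begin{equation}\label{up}
\E_n\sum_if_{in}^*Z^qf_{in}\le C\bar m_q+Cq\delta\,\theta m_{q+1}.
\end{equation}

\emph{Step 4: decoupling.} We claim that
\begin{equation}\label{dec}
\E\bar m_q\le C\,\E m_q .
\end{equation}
Some care is needed, because the law of the other weights depends on the phases at $n$. Condition on all phases except $u=(g_{in})_{i\le I}$. Write $du$ for the uniform probability measure and $w'=(w_{n'})_{n'\ne n}$. Then $Y$ and $\bar m_l$ are functions of $w'$ alone.

For fixed $w'$ we have $m_l\le I\bar m_l$. Lemma~\ref{lem:sb}, applied to the vectors $Y^{l/2}f_{in}$, shows that $\{m_l<t^2\bar m_l/I\}$ has $du$-measure at most $t$. Consequently,
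\begin{equation}\label{sbint}
\int\sqrt{m_q}\,du\ge c\sqrt{\bar m_q},\qquad\int(\bar m_1/m_1)^{1/4}\,du\le C.
\end{equation}
Define $\chi(u,w')=\varphi(m_1)(1+q\bar m_1)^{1/4}$. By \eqref{weight}, it is within constant factors of $[(1+q\bar m_1)/(1+qm_1)]^{1/4}$. Thus $\chi\ge c$, and $\int\chi\,du\le C$ for every $w'$.

Let $\nu$ be the probability measure on $w'$ with density proportional to
\[
(\det Y)^q(1+q\bar m_1)^{-1/4}\prod_{n'\ne n}w_{n'}^{-3/4}.
\]
It does not depend on $u$. Integrating $w_n$ out of \eqref{gibbs} shows that the joint law of $(u,w')$ is
\[
\frac{\chi(u,w')}{\bar\chi(u)}\,du\,\nu(dw'),\qquad\bar\chi(u)=\int\chi(u,w')\,\nu(dw').
\]
Here $\bar\chi\ge c$ and $\int\bar\chi\,du\le C$. For each $w'$ we therefore have $\int(\chi/\bar\chi)\,du\le C$. On the other hand, Cauchy--Schwarz and \eqref{sbint} give
\[
\int m_q\frac{\chi}{\bar\chi}\,du\ge c\int\frac{m_q}{\bar\chi}\,du\ge c\,\frac{\big(\int\sqrt{m_q}\,du\big)^2}{\int\bar\chi\,du}\ge c\,\bar m_q .
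\]
So the conditional mean of $\bar m_q$ is at most $C\int\bar m_q\,d\nu$, and that of $m_q$ is at least $c\int\bar m_q\,d\nu$. This proves \eqref{dec}.

\emph{Step 5: summation.} We now display the dependence on $n$, and put $U=\sum_n\E[\theta_nm_{q+1,n}]$. By \eqref{low},
\[
cU\le\E\Tr\big[Z^{q+1}(Z^{-1}-\varepsilon\Id)\big]\le X.
\]
Let $T\ge1$. The scalar inequality $x^q\le x^{q+1}/T+T^q$ for $x\ge0$ gives $m_q\le m_{q+1}/T+T^qm_0$. Log-convexity gives $m_1m_q\le m_0m_{q+1}\le\delta m_{q+1}$. Hence
\[
m_q=\theta(m_q+qm_1m_q)\le(T^{-1}+q\delta)\,\theta m_{q+1}+T^qm_0 .
\]
Combine this with \eqref{frame}, \eqref{up}, \eqref{dec} and $\sum_nm_{0,n}\le d$ to get
\[
X\le4\sum_{i,n}\E f_{in}^*Z^qf_{in}\le C\sum_n\E m_{q,n}+Cq\delta U\le C(T^{-1}+q\delta)X+CT^qd .
\]
None of the constants depends on $q$, $T$ or $\varepsilon$. Take $T$ a large constant and $c_1$ small, so that the coefficient of $X$ on the right is at most $1/2$. Since $X$ is finite, the result follows.
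\end{proof}

To apply the proposition, let $f_{in}\in\C^d$ be defined by $f_{in}^*b=(F_ib_i)_n$. Then $H_S=\sum_{n\in S}v_nv_n^*$ and $\sum_{n\in\Omega}\sum_if_{in}f_{in}^*=\Id$, and we may take $\delta=CK/N$. From now on, $q$ is the largest even integer not exceeding $c_1/\delta$. It is comparable to $M/K$.

We will need to set some frequencies aside. Marcus, Spielman and Srivastava \cite[Corollary 1.5]{MSS} proved that if $\sum_nu_nu_n^*=\Id$ and $\|u_n\|^2\le\delta$, then the indices can be split into two parts, on each of which the sum has norm at most $(2^{-1/2}+\sqrt\delta)^2$. This is at most $3/4$ when $\delta\le1/50$. Apply their result to the rows of each $F_i$ and take the common refinement. We obtain a deterministic partition of $\Omega$ into at most $2^I$ \emph{blocks}, such that \eqref{frame} holds with $S=\Omega\setminus D$ for every block $D$.

Put $\gamma=1/48$. Call $S$ \emph{regular} if the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $H_S$ satisfy
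\[
\lambda_l>t_l:=\frac{(l/N)^{2\gamma}}{2C_1},\qquad1\le l\le d.
\]
Any superset of a regular set is regular.

\begin{lemma}\label{lem:reg}
For each block $D$, the set $\Omega\setminus D$ is regular with probability at least $1-N^{2-\gamma q/2}-Ne^{-\sqrt N/2}$.
\end{lemma}
\begin{proof}
Let $n_l$ count the eigenvalues that are at most $t_l$. We need $n_l<l$ for all $l$. Proposition~\ref{prop:mom} gives $\E n_l\le N2^{-q}(l/N)^{2\gamma q}$. For $l\le N^{3/4}$, Markov's inequality yields $\PP\{n_l\ge l\}\le N^{1-\gamma q/2}$.

For $l>N^{3/4}$, note that $\E n_l\le l/2$, because $2\gamma q\ge1$. By interlacing, changing the phases at one frequency changes $n_l$ by at most one. The bounded differences inequality gives $\PP\{n_l\ge l\}\le e^{-l^2/(2N)}\le e^{-\sqrt N/2}$. Now sum over $l$.
\end{proof}

\subsection{Covering the Competing Solutions}
In this subsection $J$ is an integer in $[1,N]$ and $\xi=J/N$. We begin with a deterministic partition. It rests on Maurey's empirical method \cite{Carl}, which was applied to Fourier sampling in \cite{RV}.

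\begin{lemma}\label{lem:cover}
Let $S$ be regular.
\begin{enumerate}
\item[(a)] Any subset of $\cT_S$ on which $\|z-z'\|\le\rho$ can be split into at most $e^{CJ}$ sets of diameter at most $C\rho\,\xi^{-\gamma}$.
\item[(b)] The set $\cT_S$ can be split into at most $(e/\xi)^{CJ}$ cells such that, for $h,h'$ in one cell and every $E\subseteq\Omega$,
\begin{equation}\label{coarse}
\|h-h'\|\le C\xi^{-\gamma}J^{-1/2},\qquad\|(z-z')_E\|\le C(|E|/N)^{1/4}J^{-1/2}.
\end{equation}
\end{enumerate}
For $J=1$, no splitting is needed in either statement.
\end{lemma}
\begin{proof}
(a) Fix $h'$ in the subset. Every $h$ in it satisfies $\|A_S(b-b')\|=\|(\cG(z-z'))_S\|\le\sqrt I\rho$. By regularity, $b-b'$ lies in a complex ellipsoid with semi-axes $R(J/l)^\gamma$, $1\le l\le d$, where $R=C\rho\,\xi^{-\gamma}$. For $J=1$ this already bounds the diameter.

In general, the axes with $l>J$ contribute at most $R$ to the norm. The projection onto the first $\min\{J,d\}$ axes contains the ball of radius $R$. By volume comparison, this projection has an $R$-net of size at most $9^J\prod_{l\le J}(J/l)^{2\gamma}\le e^{CJ}$. Split the subset according to the nearest net point.

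(b) Write $z_i\in B_i$ as the mean of a random choice among the $16N$ generators of $B_i$, and average $J$ independent copies. By Lemma~\ref{lem:B}, each coordinate of the error has fourth moment at most $C/(NJ)^2$. Some such average is thus within $CN^{-1/4}J^{-1/2}$ of $z_i$ in $\ell_4$. There are at most $\binom{16N+J-1}{J}\le(e/\xi)^{CJ}$ possible averages.

Split $\cT_S$ according to the averages that approximate $z_1,\dots,z_I$. H\"older's inequality gives the second bound in \eqref{coarse}. For $J=1$ that bound holds without splitting, by Lemma~\ref{lem:B}. Finally, apply (a) with $\rho=CJ^{-1/2}$.
\end{proof}

Chaining with \eqref{coarse} would cost at least a constant at every dyadic scale $J$. We need to replace $\xi^{-\gamma}$ by a positive power of $\xi$. The gain comes from two opposing facts. By \eqref{coarse}, $z-z'$ is small on every small set of frequencies. The next proposition shows that elements of $\cT$ are small \emph{outside} a small set of frequencies.

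\begin{prop}\label{prop:loc}
With probability at least $1-CN^{2-\gamma q/2}-CN^2e^{-\sqrt N/2}$, the set $\Omega$ is regular and the following holds. For every $J\le N$ and every $h\in\cT$ there is $E\subseteq\Omega$ with
\begin{equation}\label{loc}
|E|\le C\xi^{1/2}N,\qquad\|h_{\Omega\setminus E}\|\le C\xi^{1/4-\gamma}J^{-1/2}.
\end{equation}
\end{prop}
\begin{proof}
Fix $J$ and a block $D$. Condition on the phases outside $D$, and suppose that $S=\Omega\setminus D$ is regular. The set $\cT_S\supseteq\cT$ is now fixed. Apply Lemma~\ref{lem:cover}(b) to it at level $J'=\lceil\sqrt{JN}\,\rceil\le N$. With $\beta=e\xi^{-1/2}$, this gives at most $\beta^{C_2J'}$ cells, each of diameter at most
\[
\rho=C\xi^{1/4-\gamma/2}J^{-1/2}.
\]
Choose one representative per cell, before revealing the phases in $D$. Put $t=\beta^{-\gamma}/4$ and $m=\lceil2(C_2+1)/\gamma\rceil J'$.

For a representative $h^0$, let $\alpha_n=\max_i|h^0_{in}|$. Order $D$ by decreasing $\alpha_n$ and cut it into consecutive groups $G_1,G_2,\dots$ of size $m$, the last possibly shorter. Call $n\in D$ \emph{bad} if $|(\cG h^0)_n|<t\alpha_n$. These events are independent, and each has probability at most $t$ by Lemma~\ref{lem:sb}. A given group contains at least $m/2$ bad indices with probability at most $2^mt^{m/2}=\beta^{-\gamma m/2}$. The probability that this occurs for some representative and some group is at most
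\[
N\beta^{C_2J'-\gamma m/2}\le N\beta^{-J'}\le Ne^{-\sqrt N}.
\]

Suppose that it does not occur. Then for consecutive groups,
\[
\|h^0_{G_{l+1}}\|^2\le Im\min_{n\in G_l}\alpha_n^2\le2It^{-2}\|(\cG h^0)_{G_l}\|^2 .
\]
Summing over $l$ gives $\|h^0_{D\setminus G_1}\|\le Ct^{-1}\|(\cG h^0)_D\|$. If $h\in\cT$ lies in the cell of $h^0$, then $\cG h^0=\cG(h^0-h)$ has norm at most $\sqrt I\rho$. Therefore
\[
\|h_{D\setminus G_1}\|\le\rho+C\rho/t\le C\xi^{1/4-\gamma}J^{-1/2}.
\]
Let $E$ be the union of these sets $G_1$ over the blocks, so that $|E|\le2^Im\le C\xi^{1/2}N$. A union bound over $J$ and $D$, together with Lemma~\ref{lem:reg}, completes the proof.
\end{proof}

\begin{prop}\label{prop:fine}
On the event of Proposition~\ref{prop:loc}, for every $J\le N$ the set $\cT$ can be split into at most $(e/\xi)^{CJ}$ cells of diameter at most
\[
r_J=C\xi^{1/32}J^{-1/2}.
\]
For $J=1$, one cell suffices.
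\end{prop}
\begin{proof}
Start from the partition in Lemma~\ref{lem:cover}(b) with $S=\Omega$. Take $h,h'$ in one cell, and let $E$ be the union of their two sets from \eqref{loc}. Since $z-z'$ is an orthogonal projection of $h-h'$, the bounds \eqref{coarse} and \eqref{loc} give
\begin{align*}
\|z-z'\|^2&=(z-z')^*(h-h')\\
&\le\|(z-z')_E\|\,\|h-h'\|+\|z-z'\|\,\|(h-h')_{\Omega\setminus E}\|\\
&\le C\big(\xi^{1/8-\gamma}+\xi^{1/4-\gamma}\big)J^{-1}.
\end{align*}
We may therefore apply Lemma~\ref{lem:cover}(a) to each cell with $\rho=C\xi^{1/16-\gamma/2}J^{-1/2}$. The resulting sets have diameter at most $C\xi^{1/16-3\gamma/2}J^{-1/2}$, and $1/16-3\gamma/2=1/32$.
\end{proof}

\subsection{Validation of the Optimality Condition}
We apply Dudley's chaining argument \cite{Dud}. Fix phases in the event of Proposition~\ref{prop:loc}. Then $H$ is invertible, and only the signs remain random.

Let $J$ run through $1,2,4,\dots,J_*$, where $K\le J_*<2K$. Choose a point in each cell of Proposition~\ref{prop:fine}, and let $\pi_J(h)$ be the point chosen in the cell of $h$. We take $\pi_1(h)=0\in\cT$. Then
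\[
h=\big(h-\pi_{J_*}(h)\big)+\sum_{J=2,4,\dots,J_*}\big(\pi_J(h)-\pi_{J/2}(h)\big).
\]
By the first bound in \eqref{hoeff}, the first term contributes at most $\sqrt{2K}\,r_{J_*}\le C(K/N)^{1/32}$ to $|\Lambda(h)|$.

At level $J$ there are at most $(eN/J)^{CJ}$ distinct increments, each of norm at most $3r_J$. Let $s>0$. By the second bound in \eqref{hoeff}, with probability at least $1-4e^{-J-s^2/8}$, each of them contributes at most $Cr_J(\sqrt{J\log(eN/J)}+s)$. Over dyadic $J\le J_*$,
\[
\sum_Jr_J\sqrt{J\log(eN/J)}\le C(K/N)^{1/33},\qquad\sum_Jr_J\le CN^{-1/32}.
\]
Consequently, with probability at least $1-4e^{-s^2/8}$,
\[
\sup_{h\in\cT}|\Lambda(h)|\le C(K/N)^{1/33}+CsN^{-1/32}.
\]
The right side is below $c_0$ if $M/K$ is a large enough constant and $s$ is a small constant multiple of $N^{1/32}$. Propositions~\ref{prop:opt} and~\ref{prop:loc} now give
\[
\Pf\le N^{-cM/K}+C\exp(-cN^{1/16}).
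\]
This already proves recovery with high probability whenever $M\ge CK$. If $K\ge M^{19/20}$, then $(M/K)\log M\le M^{1/20}\log M\le CM^{1/16}$. Hence $\Pf\le M^{-cM/K}$, and both assertions of Theorem~\ref{thm:main} hold in this range.

It remains to show that $\Pf\le e^{-cM/K}$ when $M/K>M^{1/20}$. Here a union bound is affordable. By Proposition~\ref{prop:mom} and Markov's inequality, $\|H^{-1}\|\le eC_1$ with probability at least $1-de^{-q}$. Every $h\in\cT$ satisfies $Ab=-\cG z$, and so
\[
b=b(z):=-H^{-1}A^*\cG z .
\]
This map is linear. It is thus enough to bound $|\sigma^*Lb(z)|$ at the vertices of $B$, of which there are at most $(16N)^I$.

Fix a vertex $z$ and a unit vector $x=(x_i)\in\C^d$. As $F_i^*z_i=0$,
\[
x^*A^*\cG z=\sum_{n\in\Omega}\ \sum_{i\ne i'}\bar g_{in}g_{i'n}\,\overline{(F_ix_i)_n}\,z_{i'n}.
\]
The terms indexed by $n$ are independent and centered. By Lemma~\ref{lem:B}, they have deterministic bounds whose squares sum to at most $C/N$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of size at most $5^{2d}$. For $\ell\ge1$ this gives $\|A^*\cG z\|\le C\sqrt{(K+\ell)/N}$ with probability at least $1-e^{-\ell}$. Given such phases, \eqref{hoeff} shows that
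\[
|\sigma^*Lb(z)|\le C\sqrt{\frac{(K+\ell)\min\{K,\ell\}}N}\le C\sqrt{\frac{2K\ell}N}
\]
with probability at least $1-4e^{-\ell}$. Take $\ell$ to be a small constant multiple of $N/K$, so that the right side is below $c_0$. By Proposition~\ref{prop:opt},
\[
\Pf\le de^{-q}+5(16N)^Ie^{-\ell}\le e^{-cM/K},
\]
where the last step uses $M/K>M^{1/20}$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Lower Bounds}\label{sec:lower}
We prove Theorem~\ref{thm:lower}. Its configuration is the Dirac comb, the classical extremal example for Fourier sampling \cite{CRT}. Write the observation as $x_1^\star+g\odot x_2^\star$, and index the sources by $0\le k<K_1$. The polynomials of Lemma~\ref{lem:cfg} show that $\|x_i^\star\|_\cA=\sum_k|a_{ik}|$. For a residue $r$ modulo $K_1$, put
\[
e_r=\frac1{K_1}\sum_ke^{j2\pi rk/K_1}\bc(k/K_1),\qquad S_i(r)=\frac1{K_1}\sum_k\bar\sigma_{ik}e^{j2\pi rk/K_1}.
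\]
The vector $e_r$ is the indicator of the class $\Omega_r=\{n\in\Omega:n\equiv r\bmod K_1\}$, which has at most $N/K_1+1$ elements. For $|\zeta|=1$ and $t\downarrow0$,
\begin{equation}\label{deriv}
\|x_i^\star+t\zeta e_r\|_\cA\le\|x_i^\star\|_\cA+t\re\big(\zeta S_i(r)\big)+O(t^2).
\end{equation}

(a) By Parseval's identity, some $r$ has $|S_1(r)|\ge K_1^{-1/2}$. Choose unimodular $\zeta_i$ with $\zeta_iS_i(r)=-|S_i(r)|$. The event that $|\zeta_1+\zeta_2g_n|\le N^{-2}$ for all $n\in\Omega_r$ has probability at least $(\pi N^2)^{-N/K_1-1}\ge M^{-CM/K}$. Consider the feasible pair
\[
x_1=x_1^\star+t\zeta_1e_r-t(\zeta_1\mathbf 1+\zeta_2g)\odot e_r,\qquad x_2=x_2^\star+t\zeta_2e_r .
\]
By discrete Fourier inversion, each coordinate vector has atomic norm at most one. On the above event, \eqref{deriv} therefore shows that the objective changes by at most $-tK_1^{-1/2}+t/N+O(t^2)$. This is negative for small $t$, so recovery fails.

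(b) The vector $g$ is constant on a given class with probability at least $2^{-N/K_1}\ge K_1^{-1/2}$, independently over the $K_1$ classes. So with probability at least $1-e^{-\sqrt{K_1}}$ it takes a single value $s\in\{\pm1\}$ on some $\Omega_r$. Then $(x_1^\star-ts\zeta e_r,\ x_2^\star+t\zeta e_r)$ is feasible. Almost surely $S_2(r)\ne sS_1(r)$. By \eqref{deriv}, a suitable $\zeta$ and a small $t$ then lower the objective.\hfill$\square$

\begin{remark}\label{rem:cond}
For this comb with uniform phases, let $M\to\infty$ with $M/K$ bounded, and fix $\varepsilon\in(0,1)$. Each class independently satisfies $\max_{n\in\Omega_r}|1+g_n|\le\varepsilon$ with probability bounded away from zero. So some class does, with probability tending to one. The tuple $h_1=h_2=\sqrt\omega\odot e_r$ then has $z=0$ and $\|\cG h\|\le\varepsilon\|h\|$. Hence $\lambda_{\min}(H)\to0$ in probability, even when Theorem~\ref{thm:main} guarantees exact recovery.
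\end{remark}

\section{Conclusions}\label{sec:concl}
Under the hypotheses of Li and Chi, convex demixing recovers a number of point sources proportional to the bandwidth, at arbitrary separated locations and for any fixed number of channels. For two channels and $M^{19/20}\le K\le M/C$, the bound $M^{-cM/K}$ on the failure probability is sharp up to the constant in the exponent. We have not optimized the constants or their growth with $I$, and the results concern noiseless data. The proof relies on random signs, and we do not know whether linear bandwidth suffices for every fixed sign pattern at a fixed confidence level.

\end{document}
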